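\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate,fullpage,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\He}{Sym}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\bar T}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\diamondsuit$\medskip}

\begin{document}

\title{Necessary and sufficient stability conditions and degree bounds for LPV systems with piecewise differentiable parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear Parameter-Varying (LPV) systems whose parameters drift at a bounded rate and occasionally jump can be analyzed with the dwell-time conditions of Briat and Khammash, which are only sufficient. For parameters in a box and rates in a box containing zero, we show that these conditions characterize uniform exponential stability once they are written for a Kronecker power of the state. We then determine which power is needed when the dependence on the parameters is Lipschitz. Suppose that there are $N$ parameters with range $R$ and rate bound $\nu$, that the decay rate is $2\alpha$, and that the exponentially weighted $L_2$-gain of the parameter channel is at most $\gamma$. Under constant dwell-time $\T$, any even degree in the state larger than $N(5\gamma\nu+\ln(1+4\gamma R)/\T)/\alpha$ suffices, whatever the state dimension. Minimum dwell-time costs one additional logarithmic term. When $\gamma R$ and $1/(\alpha\T)$ exceed an absolute constant, two examples show that the constant dwell-time bound is optimal up to an absolute factor, in the worst case over all state dimensions and among all Lyapunov functions that are polynomial in the state.
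\end{abstract}

\section{Introduction}

Linear Parameter-Varying (LPV) systems \cite{Wu,MS} describe plants whose dynamics change with the operating conditions, and they are the usual setting for gain-scheduling \cite{SA}. Their stability depends on how the parameters are allowed to move. Between the two classical models, arbitrary variation and bounded rate, lie the trajectories that have a bounded rate except at jumps separated by a dwell-time. Building on the piecewise constant case \cite{B15}, Briat and Khammash \cite{BK} obtained sufficient stability conditions for this class from quadratic Lyapunov functions depending on a clock and on the parameters. Extensions to state jumps and to control design are given in \cite{B17}.

Several converse results are available. Wirth \cite{Wirth} characterized the growth rate of irreducible systems with dwell-time and rate constraints by parameter-dependent norms, which do not come with a semidefinite test. Non-quadratic characterizations for impulsive and switched systems on Banach spaces appear in \cite{BFP}. Polynomial Lyapunov functions \cite{Zel} give sufficient conditions for rate-bounded parameters \cite{CGTV}, and nonconservative ones for arbitrary variation \cite{MBC,Chesi} and for switched systems with dwell-time \cite{CCGMS}. Their degree cannot be bounded in terms of the dimension alone \cite{MBC,AJ}. The closest quantitative results concern finitely many matrices in discrete time, where degree $2d$ overestimates the Lyapunov exponent by at most the entropy of the switching sequences divided by $2d$ \cite{PJ,LPJ}. These bounds do not apply to a continuum of parameter values and jump times, whose entropy is infinite.

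The aim of this paper is to make the two theorems of \cite{BK} exact and to find the degree at which this happens. For box constraints that allow the rate zero, we prove that their conditions, written for a Kronecker power of the state, are necessary and sufficient for uniform exponential stability. For Lipschitz parameter dependence we give an explicit sufficient degree in terms of stability margins and of the class of trajectories. The state dimension does not enter. We then show that, for a large enough parameter range and a short enough dwell-time, the worst-case order of this degree cannot be improved under constant dwell-time. Under minimum dwell-time a logarithmic gap remains. We are not aware of earlier degree bounds of this kind for these classes of trajectories.

The upper bounds borrow from \cite{PJ,LPJ} the idea of summing over admissible words. Here a word is a coarse description of a future parameter trajectory. What is summed is the Kronecker power of a storage function \cite{Willems} that serves all the trajectories with that description at once. The lower bounds embed into an LPV system the random parity constraints used in proof complexity \cite{Grig,Schoe}.

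\noindent\textbf{Outline.} Section \ref{sec:prel} contains the definitions and two lemmas. The stability conditions and the degree bounds are in Section \ref{sec:main}, and the examples that prove the lower bounds are in Section \ref{sec:ex}.

\noindent\textbf{Notations.} We write $\mathbb{S}^n$ and $\mathbb{S}^n_{\succ0}$ for the symmetric and the positive definite matrices of size $n$, $\preceq$ for the semidefinite order, and $\He[X]=X+X^T$. The Euclidean and maximum norms of vectors are $|\cdot|$ and $|\cdot|_\infty$. The symbol $\|\cdot\|$ is the induced norm for matrices and operators, and the $L_2$-norm for signals. Finally, $\partial_\rho S\,\mu=\sum_i\mu_i\,\partial S/\partial\theta_i$.

\section{Preliminaries}\label{sec:prel}

\subsection{LPV systems}

We consider the system
\begin{equation}\label{eq:sys}
\dot x(t)=A(\rho(t))x(t),\qquad x(t)\in\mathbb{R}^n,\quad\rho(t)\in\cP,
\end{equation}
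where $A$ is continuous and $\cP\subset\mathbb{R}^N$ is a compact box with sides of length at most $R>0$. The rates belong to a compact box $\cD$ with vertex set $\cD^v$, and we assume throughout that $0\in\cD\subset[-\nu,\nu]^N$. A parameter trajectory is absolutely continuous on intervals $(t_k,t_{k+1}]$, $t_0=0$, with $\dot\rho\in\cD$ almost everywhere. At each $t_k$ it may jump to any point of $\cP$, including its current value. It has \emph{constant dwell-time} $\T>0$ if $t_{k+1}-t_k=\T$ for all $k$, and \emph{minimum dwell-time} $\T$ if $t_{k+1}-t_k\ge\T$ for all $k$.

Let $\Phi_\rho$ be the transition matrix. The system is \emph{uniformly exponentially stable} over a class of trajectories if there are $M,\alpha>0$ such that
\begin{equation}\label{eq:ues}
\|\Phi_\rho(t,s)\|\le Me^{-2\alpha(t-s)},\qquad t\ge s\ge0,
\end{equation}
for all $\rho$ in the class. For the degree bounds we assume a representation
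\begin{equation}\label{eq:rep}
A(\theta)=A_0+B\Theta(\theta)C,\qquad\|\Theta(\theta)-\Theta(\eta)\|\le|\theta-\eta|_\infty .
\end{equation}
We say that the system has \emph{margins} $(\alpha,\gamma)$ over the class if \eqref{eq:ues} holds for some $M$ and, for all $\rho$ in the class, the operator
\[
(G_\rho v)(t)=\int_0^te^{\alpha(t-s)}C\Phi_\rho(t,s)Bv(s)\,ds
\]
has $L_2$-gain at most $\gamma>0$. Under minimum dwell-time we also use a constant $\beta$ such that, over the class,
\begin{equation}\label{eq:beta}
\|C\Phi_\rho(t,s)B\|\le\beta e^{-2\alpha(t-s)} .
\end{equation}
These constants exist for every stable system with Lipschitz $A$. Indeed, if $L>0$ is a Lipschitz constant, we may take $B=LI$, $C=I$, $\beta=ML$ and $\gamma=ML/\alpha$. By the small-gain theorem, $1/\gamma$ can be read as the size of the parameter errors that the system tolerates.

\subsection{Hybrid paths and lifting}

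As in \cite{BK}, we attach a clock $\tau\in[0,\T]$ to the parameters. A \emph{path} is an evolution of $(\tau,\rho)$ in $[0,\T]\times\cP$, from any initial time and state, that flows with $\dot\tau=1$ and $\dot\rho\in\cD$, and jumps from $(\T,\eta)$ to $(0,\theta)$ with arbitrary $\theta\in\cP$. Under constant dwell-time it cannot flow past $\tau=\T$. Under minimum dwell-time it may do so, and $\tau$ then stays equal to $\T$. A single jump is a path of duration zero. At a jump time, $\rho$ denotes the value before the jump. Since $0\in\cD$, the parameter of a path is a shifted piece of an admissible trajectory, so all the bounds above hold along paths.

Fix an orthonormal basis of the symmetric tensors in $(\mathbb{R}^n)^{\otimes d}$, a space of dimension $n_d=\binom{n+d-1}{d}$. Let $x^{(d)}$ represent $x^{\otimes d}$ in this basis and, for a matrix $X$, let $X^{(d)}$ represent the restriction of $X^{\otimes d}$. This operation commutes with products and transposition, $|x^{(d)}|=|x|^d$, and $0\preceq X\preceq Y$ implies $0\preceq X^{(d)}\preceq Y^{(d)}$. Along \eqref{eq:sys} we have $\frac{d}{dt}x^{(d)}=A^{[d]}(\rho)x^{(d)}$, where $A^{[d]}$ is the derivative of $(I+sA)^{(d)}$ at $s=0$. We set
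\[
\cL_\mu S(\tau,\theta):=\partial_\rho S(\tau,\theta)\mu+\He[S(\tau,\theta)A^{[d]}(\theta)].
\]
The first lemma is a version of the smoothing step that is customary in converse theorems.

\begin{lemma}\label{lem:smooth}
Let $S_0:[0,\T]\times\cP\to\mathbb{S}^{n_d}$ be Borel in $\theta$, and let $c_1,c_2,c_3>0$. Assume that $c_1I\preceq S_0\preceq c_2I$ and that
\begin{equation}\label{eq:mono}
(\Phi^{(d)})^TS_0(\tau',\theta')\Phi^{(d)}\preceq e^{-c_3\Delta}S_0(\tau,\theta)
\end{equation}
for every path from $(\tau,\theta)$ to $(\tau',\theta')$ with duration $\Delta\ge0$ and transition matrix $\Phi$. Then there is a polynomial matrix $S$ such that
\[
S\succ0,\qquad\partial_\tau S+\cL_\mu S\prec0,\qquad S(0,\theta)\prec S(\T,\eta)
\]
for all $\tau\in[0,\T]$, $\theta,\eta\in\cP$ and $\mu\in\cD^v$. Under minimum dwell-time, $S$ also satisfies $\cL_\mu S(\T,\theta)\prec0$.
\end{lemma}
\begin{proof}
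Extend $A$ and $S_0(\tau,\cdot)$ to $\mathbb{R}^N$ by composing them with the projection $\pi$ onto $\cP$. The $i$-th component of $s\mapsto\pi(\theta+s\mu)$ has derivative $\mu_i$ or $0$, so this curve is the parameter of a path. Let $\Delta>0$, and let either $\tau'=\tau+\Delta\le\T$ or, under minimum dwell-time, $\tau=\tau'=\T$. Put $X=S_0(\tau,\theta)$ and $Y=S_0(\tau',\theta+\Delta\mu)$. Then \eqref{eq:mono} gives $\Psi^TY\Psi\preceq e^{-c_3\Delta}X$, where $\Psi=I+\Delta A^{[d]}(\theta)+o(\Delta)$ uniformly in $\theta$. Expanding this inequality and its equivalent form $Y\preceq e^{-c_3\Delta}\Psi^{-T}X\Psi^{-1}$ yields, with $\eps=c_1c_3/4$,
\[
\frac{Y-X}{\Delta}+\He[ZA^{[d]}(\theta)]\preceq(-4\eps+o(1))I,\qquad Z\in\{X,Y\}.
\]

Let $S_1$ be the convolution of $S_0$ in $\theta$ with a smooth probability density of small support. Since $A^{[d]}$ is uniformly continuous and $S_0$ is bounded, the support can be chosen, independently of $\Delta$, so that $S_1$ satisfies the same two inequalities with $3\eps$ in place of $4\eps$. The derivatives of $S_1$ in $\theta$ of order at most two are bounded uniformly in $(\tau,\theta)$. Apply Taylor's formula to the case $Z=Y$ at $\theta$ and to the case $Z=X$ at $\theta-\Delta\mu$. For all small $\Delta$ we get
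\begin{equation}\label{eq:euler}
\frac{S_1(\tau',\theta)-S_1(\tau,\theta)}{\Delta}+\cL_\mu S_1(\sigma,\theta)\preceq-2\eps I,\qquad\sigma\in\{\tau,\tau'\}.
\end{equation}
Under minimum dwell-time this includes $\cL_\mu S_1(\T,\theta)\preceq-2\eps I$. Moreover, \eqref{eq:mono} applied to a jump gives $S_0(0,\theta)\preceq S_0(\T,\eta)$ for all $\theta,\eta$, and $S_1$ inherits this property.

Take $\Delta=\T/k$ with $k$ large, $u=\tau/\T$, $X_i=S_1(i\Delta,\cdot)$ and $b_{i,k}(u)=\binom kiu^i(1-u)^{k-i}$. The Bernstein polynomial $S_2=\sum_ib_{i,k}(u)X_i$ equals $S_1$ at $\tau=0$ and $\tau=\T$, and
\[
S_2=\sum_{i<k}b_{i,k-1}(u)\big((1-u)X_i+uX_{i+1}\big),\qquad
\partial_\tau S_2=\sum_{i<k}b_{i,k-1}(u)\frac{X_{i+1}-X_i}{\Delta}.
\]
Hence $\partial_\tau S_2+\cL_\mu S_2\preceq-2\eps I$ by \eqref{eq:euler}, and $S_2\succeq c_1I$. For small $\eps'>0$, the smooth function $(1+\eps'\tau)S_2$ satisfies all the required strict inequalities. So does any polynomial close enough to it in the $C^1$-norm on $[0,\T]\times\cP$.
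\end{proof}

\subsection{Storage functions shared by nearby paths}

Assume \eqref{eq:ues} and $A=A_0+B\Theta C$. Let $w=(\hat\rho,\delta)$ be a pair of step functions on a bounded interval $[t,H)$ with values in $\cP\times(0,R]$. We call $w$ \emph{compatible} with a path if
\begin{equation}\label{eq:comp}
\|\Theta(\rho(s))-\Theta(\hat\rho(s))\|\le\delta(s)\ \text{ a.e.}\qquad\text{and}\qquad
\|\sqrt\delta\,G_\rho\sqrt\delta\|\le\tfrac{19}{40}\ \text{ on }L_2(t,H).
\end{equation}

\begin{lemma}\label{lem:Q}
To every $w$ that is compatible with some path one can assign $Q_w\in\mathbb{S}^n$, depending only on $w$ and invariant under time shifts, with the following properties.
\begin{enumerate}[(a)]
\item We have $\underline qI\preceq Q_w\preceq\bar qI$, where $\underline q,\bar q>0$ do not depend on $w$, $t$ or $H$.
\item For every path compatible with $w$ and every $t'\in[t,H)$, the restriction $w'$ of $w$ to $[t',H)$ satisfies
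$\Phi_\rho(t',t)^TQ_{w'}\Phi_\rho(t',t)\preceq e^{-2\alpha(t'-t)}Q_w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\dot y=(A(\hat\rho)+\alpha I)y+\sqrt\delta Bv$ with $y(t)=x$, and let $z=\sqrt\delta Cy$. For a constant $\iota>0$ chosen below, define
\begin{equation}\label{eq:Q}
x^TQ_wx:=\sup_{v\in L_2(t,H)}\Big\{\|z\|^2-\|v\|^2+\iota\|y\|^2+\iota|y(H)|^2\Big\}.
\end{equation}
Take a compatible path and put $\Gamma=(\Theta(\rho)-\Theta(\hat\rho))/\delta$. Then $\|\Gamma(s)\|\le1$ and
\begin{equation}\label{eq:loop}
\dot y=(A(\rho)+\alpha I)y+\sqrt\delta B(v-\Gamma z).
\end{equation}
The transition matrix of $A(\rho)+\alpha I$ is bounded by $Me^{-\alpha(\cdot)}$. Thus $\|z\|\le c|x|+\frac{19}{40}(\|v\|+\|z\|)$, which gives $\|z\|\le2c|x|+\frac{19}{21}\|v\|$. It follows that
\[
\|z\|^2\le c'|x|^2+\tfrac9{10}\|v\|^2,\qquad\|y\|^2+|y(H)|^2\le c'(|x|^2+\|v\|^2),
\]
where $c,c'>0$ depend only on $M,\alpha,R,B,C$. Choose $\iota=1/(20c')$. The quadratic functional in \eqref{eq:Q} is then at most $(c'+1)|x|^2-\|v\|^2/20$. Its supremum is therefore a quadratic form in $x$, bounded by $(c'+1)|x|^2$. For $v=0$ we have $|y(s)|\ge e^{-a(s-t)}|x|$ with $a=\alpha+\max_{\cP}\|A\|$, so that $Q_w\succeq\iota\min\{1,1/(2a)\}I$. This proves (a).

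For (b), note that $w'$ is compatible with the tail of the path. Choose $v=\Gamma z$ on $[t,t']$. This interval contributes a nonnegative amount to \eqref{eq:Q}, and $y(t')=e^{\alpha(t'-t)}\Phi_\rho(t',t)x$ by \eqref{eq:loop}. Maximizing over $v$ on $[t',H]$ gives the claim.
\end{proof}

\section{Main results}\label{sec:main}

Constant and minimum dwell-times are treated in Sections \ref{sec:cst} and \ref{sec:min}, and the lower bounds are stated in Section \ref{sec:opt}. Section \ref{sec:QR} considers the two classical limit cases, and Section \ref{sec:comp} turns to semidefinite programming.

\subsection{Stability under constant dwell-time}\label{sec:cst}

The degree is governed by the quantity
\begin{equation}\label{eq:h}
h:=N\left(5\gamma\nu+\frac{\ln(1+4\gamma R)}{\T}\right),
\end{equation}
which bounds the entropy per unit time of the parameter trajectories observed with a resolution of order $1/\gamma$.

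\begin{theorem}[Constant dwell-time]\label{th:cst}
The following statements are equivalent.
\begin{enumerate}[(a)]
\item The system \eqref{eq:sys} is uniformly exponentially stable under constant dwell-time $\T$.
\item There are an integer $d\ge1$, a scalar $\eps>0$ and a $C^1$ function $S:[0,\T]\times\cP\to\mathbb{S}^{n_d}_{\succ0}$ such that
\begin{align}
\partial_\tau S(\tau,\theta)+\partial_\rho S(\tau,\theta)\mu+\He[S(\tau,\theta)A^{[d]}(\theta)]+\eps I&\preceq0,\label{eq:flow}\\
S(0,\theta)-S(\T,\eta)&\preceq0\label{eq:jump}
\end{align}
for all $\tau\in[0,\T]$, $\theta,\eta\in\cP$ and $\mu\in\cD^v$.
\end{enumerate}
If the system has the form \eqref{eq:rep} and margins $(\alpha,\gamma)$ over this class, then (b) holds for every $d$ such that
\[
2d>h/\alpha .
\]
In both assertions $S$ can be chosen polynomial, with \eqref{eq:jump} strict.
\end{theorem}

The constant dwell-time theorem of \cite{BK} is the implication (b)$\Rightarrow$(a) for $d=1$.\medskip

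\begin{proof}
Assume (b). Since \eqref{eq:flow} is affine in $\mu$, it holds for all $\mu\in\cD$. The function $V=(x^{(d)})^TS(\tau,\rho)x^{(d)}$ lies between two positive multiples of $|x|^{2d}$, satisfies $\dot V\le-\eps|x|^{2d}$ during flows, and does not increase at jumps. This gives (a). For the converse, assume first that the system has margins $(\alpha,\gamma)$ and that $2\alpha d>h$.

\emph{Step 1: coding the paths.} We consider paths starting at time $t$ from $(\tau,\theta)$ with $t-\tau\in\T\mathbb{Z}$, so that jumps occur at multiples of $\T$. Let
\[
q=1+\lfloor4\gamma R\rfloor,\qquad m=1+\lfloor4\gamma\nu\T\rfloor,\qquad\delta_0=\min\{R,3/(8\gamma)\}.
\]
A grid of half-open cubes of side $1/(4\gamma)$ divides $\cP$ into at most $q^N$ boxes, which we call cells. The \emph{sampling instants} are the multiples of $\T/m$. For $H\in\T\mathbb{Z}$ with $H>t$, the \emph{code} of a path on $[t,H)$ is the pair $(\hat\rho,\delta)$ defined as follows: $\delta\equiv\delta_0$, and $\hat\rho(s)$ is the center of the cell containing $\rho(s')$, where $s'$ is the first sampling instant strictly after $s$. Codes have three properties.
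\begin{enumerate}[(i)]
\item \emph{The code is compatible with the path.} There is no jump in $(s,s')$ and $\nu\T/m\le1/(4\gamma)$, so $|\rho(s)-\hat\rho(s)|_\infty\le\delta_0$ a.e. Moreover, $\delta_0\gamma\le3/8$.
\item \emph{The restriction of the code to $[t',H)$ is the code of the tail of the path from time $t'$.} This holds because only future samples are used.
\item \emph{There are at most $c\,e^{h(H-t)}$ codes on $[t,H)$, with $c$ independent of $t$ and $H$.} In a window $(k\T,(k+1)\T]$, the first sample has at most $q^N$ possible cells. Each later sample has at most $3^N$, given the previous one. Since $4\ln3<5$, we have $q^N3^{N(m-1)}\le e^{h\T}$.
\end{enumerate}

\emph{Step 2: summing over the codes.} Let $W(t,\tau,\theta,H)$ be the set of codes on $[t,H)$ of the paths starting at time $t$ from $(\tau,\theta)$. Fix $\lambda\in(h,2\alpha d)$ and define
\begin{equation}\label{eq:sum}
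\Sigma(t,\tau,\theta):=\sum_{H\in\T\mathbb{Z},\ H>t}e^{-\lambda(H-t)}\sum_{w\in W(t,\tau,\theta,H)}Q_w^{(d)}.
\end{equation}
By (i), (iii) and Lemma \ref{lem:Q}(a), the series converges and is uniformly bounded. Its first term shows that $\Sigma\succeq e^{-\lambda\T}\underline q^{\,d}I$. It is $\T$-periodic in $t$.

It is also a Borel function. Indeed, since $\cP$ and $\cD$ are convex, a path may be replaced by one that is linear between its sampling and jump instants without changing its code. The existence of a path with a given code is thus a semialgebraic condition on $(t,\tau,\theta)$. In addition, when $t$ varies and the step functions are kept fixed, \eqref{eq:Q} is a supremum of continuous functions of $t$.

\emph{Step 3: decrease along paths.} Take a path from $(t,\tau,\theta)$ to $(t',\tau',\theta')$ with transition matrix $\Phi$, and let $H>t'$. For each $w'\in W(t',\tau',\theta',H)$, continue this path by one whose code is $w'$, and let $w\in W(t,\tau,\theta,H)$ be the code of the concatenation. By (ii), $w$ restricts to $w'$, so the map $w'\mapsto w$ is injective. By Lemma \ref{lem:Q}(b) and the monotonicity of the lifting,
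\[
(\Phi^{(d)})^TQ_{w'}^{(d)}\Phi^{(d)}\preceq e^{-2\alpha d(t'-t)}Q_w^{(d)} .
\]
All the terms of \eqref{eq:sum} are positive definite, so summing gives
\begin{equation}\label{eq:dec}
(\Phi^{(d)})^T\Sigma(t',\tau',\theta')\Phi^{(d)}\preceq e^{-(2\alpha d-\lambda)(t'-t)}\Sigma(t,\tau,\theta).
\end{equation}
By periodicity, $S_0(\tau,\theta):=\Sigma(\tau,\tau,\theta)$ satisfies the assumptions of Lemma \ref{lem:smooth}. That lemma and compactness give (b).

\emph{Step 4: continuous $A$.} Assume only (a). Take $B=C=I$, $\Theta=A$, $\gamma=M/\alpha$ and $\beta=M$, and enlarge $R$ so that it also bounds the diameter of $A(\cP)$. By uniform continuity, we can choose the cells small enough, and then $m$ large enough, for $\|A(\rho(s))-A(\hat\rho(s))\|\le\delta_0$ to hold whenever there is no jump in $[s,s')$. Properties (i) and (ii) are unchanged, and (iii) holds with some finite $h$. Steps 2 and 3 then apply for all large $d$.
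\end{proof}

\subsection{Stability under minimum dwell-time}\label{sec:min}

The jump times now vary continuously and have to be coded as well. This replaces $h$ by
\begin{equation}\label{eq:hp}
h':=h+\frac1{\T}\ln\left(3^N(1+2\alpha\T)\Big(4+\frac{20R\beta}{\alpha}\Big)^2\right).
\end{equation}

\begin{theorem}[Minimum dwell-time]\label{th:min}
The following statements are equivalent.
\begin{enumerate}[(a)]
\item The system \eqref{eq:sys} is uniformly exponentially stable under minimum dwell-time $\T$.
\item There are $d$, $\eps$ and $S$ as in Theorem \ref{th:cst}(b) that also satisfy
\begin{equation}\label{eq:stat}
\partial_\rho S(\T,\theta)\mu+\He[S(\T,\theta)A^{[d]}(\theta)]+\eps I\preceq0
\end{equation}
for all $\theta\in\cP$ and $\mu\in\cD^v$.
\end{enumerate}
If the system has the form \eqref{eq:rep} and margins $(\alpha,\gamma)$, and satisfies \eqref{eq:beta} over this class, then (b) holds for every $d$ such that $2d>h'/\alpha$. In both assertions $S$ can be chosen polynomial, with \eqref{eq:jump} strict.
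\end{theorem}
\begin{proof}
Sufficiency is proved as before, with \eqref{eq:stat} used while $\tau=\T$. For the converse we keep $q$, $m$, $\delta_0$ and the cells, but allow any initial triple $(t,\tau,\theta)$. When $\tau<\T$, we count $t-\tau$ among the jump times of the path. Any two jump times are still at least $\T$ apart.

Let $p_0=(1+2\alpha\T)(3+20R\beta/\alpha)^2$, and let $p$ be the least multiple of $m$ with $p\ge p_0$. An interval $[i\T/p,(i+1)\T/p)$ is \emph{marked} if it contains a jump time. Each window $[k\T,(k+1)\T)$ contains at most one marked interval. Let $J$ be the union of the marked intervals. We add their left endpoints to the sampling instants and define $\hat\rho$ as before. We set $\delta=R$ on $J$ and $\delta=\delta_0$ elsewhere. Let us check properties (i)--(iii).

(i) On $J$ we have $|\rho-\hat\rho|_\infty\le R$. Let $s\notin J$, and let $s'$ be the next sampling instant. A jump in $[s,s')$ would lie in a marked interval whose left endpoint is a sampling instant in $(s,s')$, which is impossible. Hence $|\rho(s)-\hat\rho(s)|_\infty\le\delta_0$.

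By \eqref{eq:beta}, the kernel of $G_\rho$ is bounded by $\beta e^{-\alpha(s_1-s_2)}$ for $s_1\ge s_2$. The integral of this bound in either variable is at most $\beta/\alpha$. Its integral over $J$ in either variable is at most
\[
\frac{\beta\T}{p}\Big(1+\sum_{i\ge0}e^{-\alpha i\T}\Big)\le\frac{\beta}{\alpha}\cdot\frac{1+2\alpha\T}{p}.
\]
The Schur test therefore bounds $\|1_JG_\rho\|$ and $\|G_\rho1_J\|$ by $(\beta/\alpha)\sqrt{(1+2\alpha\T)/p}\le1/(20R)$. Consequently,
\[
\|\sqrt\delta\,G_\rho\sqrt\delta\|\le\delta_0\gamma+R\|1_JG_\rho\|+R\|G_\rho1_J\|\le\tfrac38+\tfrac1{10}=\tfrac{19}{40}.
\]

(ii) Suppose that the path passes through $(t',\tau',\theta')$. Its past can affect the code on $[t',H)$ only by marking the interval that contains $t'$, and this interval begins strictly after $t'-\T$. If $\tau'=\T$, there is no past jump time after $t'-\T$. If $\tau'<\T$, the only one is $t'-\tau'$, which by our convention is also a jump time of the tail.

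(iii) In each window there are $p+1$ choices for the mark, counting its absence, and at most $m+1$ new samples. The first sample after the jump is identified by the mark, because $m$ divides $p$. It has at most $q^N$ possible cells. Every other sample has at most $3^N$, given the previous one. Up to a constant factor due to the first window, there are thus at most $(p+1)q^N3^{Nm}$ choices per window. Since $p_0\ge9$,
\[
p+1\le(p_0+2)+(m-1)\le(1+2\alpha\T)(4+20R\beta/\alpha)^2e^{(m-1)/11}.
\]
As $m-1\le4\gamma\nu\T$ and $4(\ln3+1/11)<5$, the number of choices per window is at most $e^{h'\T}$.

Steps 2 and 3 of the previous proof now apply with $\lambda\in(h',2\alpha d)$. They give a Borel function $\Sigma$ that is $\T$-periodic in $t$, lies between two positive multiples of $I$, and satisfies \eqref{eq:dec}. Every time shift of a path is a path. Averaging \eqref{eq:dec} over the shifts therefore shows that
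\[
S_0(\tau,\theta):=\frac1{\T}\int_0^{\T}\Sigma(t,\tau,\theta)\,dt
\]
satisfies the assumptions of Lemma \ref{lem:smooth}, which gives (b). A merely continuous $A$ is handled as in Step 4.
\end{proof}

\subsection{Optimality of the degree}\label{sec:opt}

The lower bounds hold for a much larger family of certificates than the one used above. We call $V(\tau,\theta,x)$ a \emph{polynomial Lyapunov function} if it is continuous, is a polynomial of bounded degree in $x$, tends to $+\infty$ as $|x|\to\infty$ uniformly in $(\tau,\theta)$, and does not increase along any constant dwell-time path and associated solution of \eqref{eq:sys}. Its \emph{degree} is its maximal degree in $x$. Statement (b) of either theorem provides such a function of degree $2d$.

\begin{theorem}[Lower bounds]\label{th:low}
There is an absolute constant $c_0\ge1$ with the following property. Let $N\ge1$, $\nu\ge0$ and $\alpha,\gamma,R,\T>0$ with $\gamma R\ge c_0$, and let $\cP=[0,R]^N$ and $\cD=[-\nu,\nu]^N$. In each of the two cases below there is a finite-dimensional system \eqref{eq:sys}, \eqref{eq:rep} that has margins $(\alpha,\gamma)$ over all measurable $\cP$-valued trajectories, and whose polynomial Lyapunov functions all have degree at least
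\begin{enumerate}[(a)]
\item $N\gamma\nu/(c_0\alpha)$, if $\gamma\nu\ge c_0\alpha$;
\item $N\ln(1+4\gamma R)/(c_0\alpha\T)$, if $c_0\alpha\T\le1$.
\end{enumerate}
Both systems satisfy \eqref{eq:beta} with $\beta=c_0\alpha\gamma(1+\gamma\nu\T)^2/(\alpha\T)^2$, and the first one does not depend on $\T$. If $c_0\alpha\T\le1$, one of them requires degree at least $h/(6c_0\alpha)$.
\end{theorem}
\begin{proof}
The two systems are constructed in Section \ref{sec:ex}. For the last assertion, write $h/\alpha=5X+Y$ with $X=N\gamma\nu/\alpha$. If $\gamma\nu\ge c_0\alpha$, both cases apply and give degree at least $\max\{X,Y\}/c_0$. Otherwise $X<c_0N\le Y$, and case (b) suffices.
\end{proof}

Thus, for $\gamma R\ge c_0$ and $c_0\alpha\T\le1$, the worst-case degree under constant dwell-time has the exact order $h/\alpha$, jointly in $N,\nu,R,\T,\alpha$ and $\gamma$. In the same regime, the value of $\beta$ in Theorem \ref{th:low} gives
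\[
h'=O\big(h+\T^{-1}\ln(1/(\alpha\T))\big).
\]
For this $\beta$, Theorem \ref{th:min} is therefore also of optimal order whenever $\ln(1/(\alpha\T))=O(h\T)$. We do not know whether the additional term in \eqref{eq:hp} is needed in general. The constant $c_0$ given by the proof is very large.

\subsection{Connection with quadratic and robust stability}\label{sec:QR}

Taking $d=1$ gives a converse for the original quadratic conditions of \cite{BK}: they are feasible as soon as $h<2\alpha$, respectively $h'<2\alpha$. On the other hand, Theorem \ref{th:low}(a) provides stable systems for which they fail for every $\T$.

Quadratic stability and its polynomial variants use a single function of $x$ for all trajectories. Such a function is a polynomial Lyapunov function for every $\T$. Letting $\T\to0$ in Theorem \ref{th:low}(b) shows that, when $\gamma R\ge c_0$, its degree admits no bound in terms of $N,R,\alpha,\gamma$. At the other extreme, when there are no jumps, only the first term of \eqref{eq:h} remains.

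\begin{proposition}[Robust stability]
Assume that the system \eqref{eq:sys}, \eqref{eq:rep} has margins $(\alpha,\gamma)$ over the trajectories without jumps, and let $2d>5N\gamma\nu/\alpha$. Then there is a polynomial $P:\cP\to\mathbb{S}^{n_d}_{\succ0}$ such that
\[
\partial_\rho P(\theta)\mu+\He[P(\theta)A^{[d]}(\theta)]\prec0,\qquad\theta\in\cP,\ \mu\in\cD^v.
\]
For $\gamma R\ge c_0$ and $\gamma\nu\ge c_0\alpha$, this degree is optimal in the worst case up to an absolute factor.
\end{proposition}
\begin{proof}
Choose $\T>0$ with $\nu\T\le1/(4\gamma)$ and $N\ln3<2\alpha d\T$. The value $1/(4\gamma\nu)$ works if $\nu>0$, and any large value works if $\nu=0$. Repeat Steps 1--3 of the proof of Theorem \ref{th:cst} with $m=1$, for paths that have no clock and no jumps and start at arbitrary times. After the first window there are at most $3^N$ choices per window. Averaging \eqref{eq:sum} over $t$ gives a function $S_0(\theta)$ satisfying \eqref{eq:mono} along these paths. The argument leading to \eqref{eq:euler}, with $\tau=\tau'$, followed by polynomial approximation, gives $P$.

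For optimality, the system of Example 1 below is driven along trajectories without jumps that start and end at $\theta=0$. Lemma \ref{lem:deg} therefore applies directly to $(x^{(d)})^TP(0)x^{(d)}$.
\end{proof}

\subsection{Computational considerations}\label{sec:comp}

All the conditions above are imposed on boxes. Describe each side $[a,b]$ of a box by the polynomial $g(s)=(s-a)(b-s)$. We call a symmetric polynomial matrix \emph{certified} on the box if it equals $\Xi_0+\sum_gg\,\Xi_g$, where $\Xi_0$ and the $\Xi_g$ are sum of squares matrices. A certified matrix is positive semidefinite on the box. Conversely, by the matrix form of Putinar's theorem \cite{SH}, every polynomial matrix that is positive definite on the box is certified. The Archimedean hypothesis of that theorem holds because $\sum_gg\ge0$ describes a ball.

\begin{proposition}
Let $A$ be polynomial. The system \eqref{eq:sys} is uniformly exponentially stable under constant dwell-time $\T$ if and only if there are $d\ge1$, $\eps>0$ and a polynomial matrix $S$ such that
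\[
S-\eps I,\qquad-\partial_\tau S-\cL_\mu S-\eps I\quad(\mu\in\cD^v),\qquad S(\T,\eta)-S(0,\theta)
\]
are certified on their respective boxes. The same holds under minimum dwell-time after adding $-\cL_\mu S(\T,\theta)-\eps I$, $\mu\in\cD^v$, to the list. Any $d$ satisfying the bound of Theorem \ref{th:cst}, respectively Theorem \ref{th:min}, can be used.
\end{proposition}
\begin{proof}
The certificates imply statement (b) of the relevant theorem. Conversely, that theorem provides a polynomial $S$ for which, after decreasing $\eps$, all the listed matrices are positive definite on their boxes.
\end{proof}

Once the degrees of $S$ and of the multipliers are fixed, this is a semidefinite program whose size is polynomial in $n$ for fixed $d$. Our bounds concern the degree in $x$ only, and not the degrees in $(\tau,\theta,\eta)$.

\section{Examples}\label{sec:ex}

We now prove Theorem \ref{th:low}. Both examples come from one bilinear system, whose inputs can write products of three signs into the state and later read them back with fixed weights $b_j=\pm1$. No input correlates well with these weights, and so the system is stable. A polynomial of low degree, however, cannot distinguish the written vectors from vectors that correlate perfectly. This is the mechanism of \cite{Grig,Schoe}. The work here is to realize it exactly, in continuous time and in finite dimension, with a bounded gain.

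\subsection{A bilinear system}

Let $k\ge1$ and $m\ge52$ be integers. Let $\varphi:\mathbb{R}\to[0,1]$ be piecewise continuous, vanish outside $[0,1/32]$ and satisfy $\int\varphi\ge1/64$. Denote by $\mathcal{T}_i$ the space of real $1$-periodic trigonometric polynomials of degree at most $i$. The Fej\'er kernel
\[
F(\xi)=\frac{\sin^2(\pi m\xi)}{m\sin^2(\pi\xi)}\in\mathcal{T}_{m-1}
\]
is nonnegative and has mean one. It satisfies $F(0)=m$ and $F(s/m)=0$ for the integers $s$ not divisible by $m$.

There are finitely many real numbers $\zeta_r,\sigma_r$ with $\sum_r|\zeta_r|\le128$ such that
\begin{equation}\label{eq:quad}
g(0)=\sum_r\zeta_r\int\varphi(v)\,g(\sigma_r+v/m)\,dv\qquad\text{for all }g\in\mathcal{T}_{2m}.
\end{equation}
To see this, let $\ell_\sigma(g)=\int\varphi(v)g(\sigma+v/m)dv$. Bernstein's inequality gives $\max|g'|\le4\pi m\max|g|$. Since $4\pi/32<1/2$, we get $|\ell_\sigma(g)|\ge\max|g|/128$ at a maximizer $\sigma$ of $|g|$. By the separation theorem, the functional $g\mapsto g(0)$ lies in the convex hull of the compact set $\{\pm128\,\ell_\sigma\}$, which is \eqref{eq:quad}.

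The system has $E=Kkm$ \emph{lines} $j$, where $K$ is an absolute integer constant fixed below. Each line has seven \emph{stages} $l=0,\ldots,6$. The inputs are $u_{l,c}(t)\in[-1,1]$, $c=1,\ldots,k$. Each pair $(j,l)$ has an \emph{address}
\[
(c_{jl},s_{jl})\in\mathcal{I}:=\{1,\ldots,k\}\times\{13,\ldots,m-14\}.
\]
Stage $0$ has the address $(1,13)$ on all lines. Stages $4,5,6$ repeat the addresses of stages $1,2,3$, which are chosen next. For $a\in\{\pm1\}^{\mathcal{I}}$, let $a_{jl}$ denote the entry of $a$ at the address of $(j,l)$.

\begin{lemma}\label{lem:xor}
Let $a^1,a^2,a^3$ be independent and uniform in $\{\pm1\}^{\mathcal{I}}$, and let $\chi_j=a^1_{j1}a^2_{j2}a^3_{j3}$. The addresses can be chosen so that $\prod_{j\in Z}\chi_j$ has mean zero for every nonempty set $Z$ of at most $km/(648K^2)$ lines.
\end{lemma}
\begin{proof}
Let $n_0=|\mathcal{I}|\ge km/2$, and draw the addresses of stages $1,2,3$ independently and uniformly. For a set of $i$ lines, the mean is nonzero only if, in each of the three stages, their addresses can be grouped into equal pairs. There are at most $i^{i/2}$ pairings, so this has probability at most $(i/n_0)^{3i/2}$. There are at most $(3E/i)^i\le(6Kn_0/i)^i$ such sets. The probability of failure is thus at most $\sum_i(6K\sqrt{i/n_0})^i\le\sum_{i\ge1}3^{-i}<1$, where the first sum runs over $1\le i\le km/(648K^2)$.
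\end{proof}

Fix such addresses. The state $x$ consists of functions $f_{jl}\in\mathcal{T}_{m-1}$, written in an orthonormal basis. Let $\kappa=e^{36}$ and, for signs $b_j$ to be chosen, put $f_{j,-1}:=(\kappa/E)\sum_{j'}b_{j'}f_{j'6}$. With $\xi_{jlr}=\sigma_r-s_{jl}/m$, the dynamics are
\begin{equation}\label{eq:bil}
\partial_tf_{jl}(\xi)=\partial_\xi f_{jl}(\xi)-3f_{jl}(\xi)+u_{l,c_{jl}}(t)\sum_r\zeta_r\,f_{j,l-1}(\xi_{jlr})\,F(\xi-\xi_{jlr}).
\end{equation}
This is a finite-dimensional system $\dot x=(\mathsf{A}+\mathsf{B}U(t)\mathsf{C})x$, in which $\mathsf{A}+3I$ is skew-symmetric and $U$ is diagonal with entries $u_{l,c_{jl}}$. The outputs of $\mathsf{C}$ are $z_{jlr}=|\zeta_r|^{1/2}f_{j,l-1}(\xi_{jlr})$. The matching column of $\mathsf{B}$ feeds $\operatorname{sign}(\zeta_r)|\zeta_r|^{1/2}F(\cdot-\xi_{jlr})$ into $f_{jl}$.

\begin{lemma}\label{lem:gain}
There are absolute constants $K,\gamma_0,\beta_0\ge1$ for which the signs can be chosen so that the following holds for all measurable inputs with values in $[-1,1]$. The transition matrix of \eqref{eq:bil} satisfies $\|\Phi(t,s)\|\le Me^{-2(t-s)}$, with $M$ independent of the input, and $\|\mathsf{C}\Phi(t,s)\mathsf{B}\|\le\beta_0m^2e^{-2(t-s)}$. For every $\alpha'\in[0,2]$, the causal operator with kernel $e^{\alpha'(t-s)}\mathsf{C}\Phi(t,s)\mathsf{B}$ has $L_2$-gain at most $\gamma_0$.
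\end{lemma}
\begin{proof}
\emph{The loop.} Let $\lambda=3-\alpha'\ge1$, and let $\mathcal{H}$ be the causal convolution with $e^{\alpha't}\mathsf{C}e^{\mathsf{A}t}\mathsf{B}$. It maps stage $l$ to stage $l+1$ modulo $7$. Its kernel from channel $(j,l,r)$ to channel $(j,l+1,r')$ is
\[
\pm|\zeta_r\zeta_{r'}|^{1/2}e^{-\lambda t}F(t+\xi_{j,l+1,r'}-\xi_{jlr}).
\]
For $l=6$ this kernel is multiplied by $\kappa b_j/E$ and feeds all the lines equally. Since $\int_0^\infty e^{-t}F(t+\xi)dt\le2$ for every $\xi$, we have $\|\mathcal{H}\|\le256\kappa$.

The stage-$0$ outputs of $\mathcal{H}$ do not depend on $j$. On stage-$0$ signals with this property, the norm of $(\mathcal{H}U)^7$ is at most $128^7\kappa$ times the largest norm of a scalar operator of the form
\[
\mathcal{K}=\frac1E\sum_jb_j\,\mathcal{H}_{j6}\,u_{6,c_{j6}}\,\mathcal{H}_{j5}\cdots\mathcal{H}_{j1}\,u_{1,c_{j1}}\,\mathcal{H}_{j0}.
\]
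Here $\mathcal{H}_{jl}$ is the causal convolution with $e^{-\lambda t}F(t+o_l+(s_{jl}-s_{j,l+1})/m)$, the offsets $o_l$ do not depend on $j$, and $s_{j7}=s_{j0}$. All signals are extended by zero before the initial time.

\emph{Reduction to sums of signs.} Write the delay in $\mathcal{H}_{jl}$ as $(i_l+\vartheta_l)/m$, with $i_l\ge0$ an integer and $\vartheta_l\in[0,1)$. Define $p_l\in\{0,\ldots,m-1\}$ by
\begin{equation}\label{eq:cong}
p_l\equiv i_l+s_{jl}-s_{j,l+1}\pmod m .
\end{equation}
The function $F(o_l+(p_l+\vartheta_l)/m)/m$ is a probability density in $(p_l,\vartheta_l)$ that does not depend on $j$. Hence $\mathcal{K}$ is an average of operators indexed by $(p,\vartheta)$, and it suffices to bound each of them.

Fix $(p,\vartheta)$. Summing \eqref{eq:cong} over $l$ gives $\sum_li_l=qm+\bar p$, where $q\ge0$ is an integer and $\bar p$ is the remainder of $\sum_lp_l$ modulo $m$. The total delay $D_q=q+(\bar p+\sum_l\vartheta_l)/m\ge q$ does not depend on $j$. The operator therefore maps $v$ to
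\[
t\mapsto\sum_{q\ge0}e^{-\lambda D_q}\Big(\frac1E\sum_jb_j\psi_j^q(p,\omega)\Big)v(t-D_q),
\qquad
\psi_j^q(p,\omega):=\sum_{(i_0,\ldots,i_6)}\prod_{l=1}^6\omega_{l,c_{jl},\,i_l+\cdots+i_6}.
\]
The last sum runs over the nonnegative solutions of \eqref{eq:cong} with total $qm+\bar p$, and
\[
\omega_{l,c,i}=u_{l,c}\big(t-(i+\vartheta_l+\cdots+\vartheta_6)/m\big),\qquad0\le i<(q+1)m .
\]
Let $\Omega_q$ be the maximum of $|E^{-1}\sum_jb_j\psi_j^q(p,\omega)|$ over all $p$ and all $\omega\in[-1,1]^{6k(q+1)m}$. We have shown that $\|\mathcal{K}\|\le\sum_qe^{-q}\Omega_q$.

\emph{Choice of the signs.} Each of $i_1,\ldots,i_6$ takes at most $q+1$ values, so $|\psi_j^q|\le(q+1)^6$. Since $\psi_j^q$ is affine in each coordinate of $\omega$, the maximum $\Omega_q$ is attained on a set of $L_q=m^72^{6k(q+1)m}$ pairs $(p,\omega)$, and $\ln(2L_q)\le8(q+1)km$.

We use the following maximal inequality \cite{Massart}. For independent uniform signs $b_j$ and $L$ vectors $\psi$ of Euclidean norm at most $\varrho$, the mean of $\max_\psi|\sum_jb_j\psi_j|$ is at most $\varrho\sqrt{2\ln(2L)}$. It shows that the mean of $\Omega_q$ is at most $4(q+1)^7/\sqrt K$. Fix $K$ such that
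\[
\sqrt K\ge8\kappa\,128^7\sum_{q\ge0}(q+1)^7e^{-q}.
\]
Some choice of signs then gives $128^7\kappa\sum_qe^{-q}\Omega_q\le1/2$. Every turn of the loop after the first thus halves the norm, and $\sum_i\|(\mathcal{H}U)^i\|$ is bounded by an absolute constant. So is the norm of the closed-loop operator $(I-\mathcal{H}U)^{-1}\mathcal{H}$, which gives $\gamma_0$.

\emph{Pointwise bounds.} Take $\alpha'=2$. Along a solution, let $y(t)=e^{2(t-s)}x(t)$ and $z=\mathsf{C}y$. Then $z=z_0+\mathcal{H}Uz$, where $z_0(t)=\mathsf{C}e^{(\mathsf{A}+2I)(t-s)}x(s)$. Hence $\|z\|\le(1+\gamma_0)\|z_0\|$. Since $\dot y=(\mathsf{A}+2I)y+\mathsf{B}Uz$ and $\mathsf{A}+2I$ is Hurwitz, we get $|y(t)|\le M|x(s)|$.

Finally, the kernel of $\mathcal{H}$ has norm at most $128\kappa me^{-t}$. If $x(s)=\mathsf{B}v$ with $|v|=1$, the same integral equation and the Cauchy--Schwarz inequality give $|z(t)|\le128\kappa m+(1+\gamma_0)(128\kappa m)^2$, which gives $\beta_0$.
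\end{proof}

Divide the time interval $[0,1]$ into the \emph{slots} $[s/m,(s+1)/m]$, $s=0,\ldots,m-1$. For $a\in\{\pm1\}^{\mathcal{I}}$, a \emph{frame of type $(l,a)$} is an input on $[0,1]$ with two properties:
\begin{itemize}
\item In the slots $13\le s\le m-14$ we have $u_{l,c}(t)=a_{c,s}\varphi(mt-s)$, and the inputs of the other stages vanish.
\item In each remaining slot $s$, at most one stage has nonzero inputs, and these are multiples of $\varphi(mt-s)$.
\end{itemize}

\begin{lemma}\label{lem:deg}
Let $V_0$ be a polynomial with $V_0(x)\to+\infty$ as $|x|\to\infty$. Assume that, for every type, there is a frame of that type such that $V_0(x(1))\le V_0(x(0))$ for all solutions of \eqref{eq:bil}. Then $\deg V_0>km/(648K^2)$.
\end{lemma}
\begin{proof}
We first compute the effect of a frame on a state of the form $f_{jl}=y_{jl}F$ with $y_{jl}\in\mathbb{R}$. In the variables $\tilde f_{jl}(t,\xi)=e^{3t}f_{jl}(t,\xi-t)$, equation \eqref{eq:bil} reads
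\[
\partial_t\tilde f_{jl}(t,\xi)=u_{l,c_{jl}}(t)\sum_r\zeta_r\,\tilde f_{j,l-1}(t,t+\xi_{jlr})\,F(\xi-t-\xi_{jlr}).
\]
Consider a slot $s$ in which only stage $l$ is active, with $u_{l,c_{jl}}=\upsilon\,\varphi(mt-s)$. The source $\tilde f_{j,l-1}=y_{j,l-1}F$ is constant during this slot. Let $g(t)=F(t)F(\xi-t)$, which belongs to $\mathcal{T}_{2m}$. By \eqref{eq:quad} applied to a translate of $g$, the increment of $\tilde f_{jl}(\xi)$ over the slot is
\[
\frac{\upsilon\,y_{j,l-1}}{m}\,g\Big(\frac{s-s_{jl}}m\Big)=
\begin{cases}\upsilon\,y_{j,l-1}F(\xi)&\text{if }s=s_{jl},\\0&\text{otherwise.}\end{cases}
\]
By induction over the slots, a frame of type $(l,a)$ preserves the form of the state. It performs $y_{jl}\leftarrow y_{jl}+a_{jl}y_{j,l-1}$ on every line and then multiplies the whole state by $e^{-3}$.

For $y\in\mathbb{R}$ and $\eta\in\mathbb{R}^E$, let $X(y,\eta)$ be the state with $y_{j0}=y$ and $y_{j3}=\eta_j$, the other stages being zero. We combine frames so that intermediate results are erased, as in reversible computation \cite{Bennett}. The five frames of types $(1,a^1)$, $(2,a^2)$, $(3,a^3)$, $(2,-a^2)$, $(1,-a^1)$ perform
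\[
X(y,\eta)\mapsto e^{-15}X(y,\eta+y\chi).
\]
The seven frames of types $(4,a^1)$, $(5,a^2)$, $(6,a^3)$, $(0,\mathbf{1})$, $(6,-a^3)$, $(5,-a^2)$, $(4,-a^1)$ perform
\[
X(y,\eta)\mapsto e^{-21}X\Big(y+\frac\kappa E\sum_jb_j\chi_j\eta_j,\ \eta\Big).
\]
Neither map increases $V_0$.

Suppose that $\deg V_0\le km/(648K^2)$, and let $\chi'_j=b_j\chi_j$. On $\{\pm1\}^E$, a polynomial of this degree agrees with a multilinear one of no larger degree. By Lemma \ref{lem:xor}, its means at $\chi$ and at $\chi'$ both equal the constant coefficient of that multilinear polynomial. We may therefore define
\[
\bar V(y,y'):=\mathbb{E}\,V_0(X(y,y'\chi))=\mathbb{E}\,V_0(X(y,y'\chi')).
\]
Applying the first map in the first expression and the second map in the second gives
\[
\bar V\big(e^{-15}(y,\,y+y')\big)\le\bar V(y,y'),\qquad\bar V\big(e^{-21}(y+\kappa y',\,y')\big)\le\bar V(y,y').
\]
Iterate these two steps from $(1,0)$. Both coordinates stay nonnegative, and each round multiplies the first one by at least $e^{-36}(1+\kappa)>1$. Thus $\bar V$ is bounded above along an unbounded sequence, which contradicts $V_0\to+\infty$.
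\end{proof}

It remains to generate the inputs from the parameters. Let $\delta=\gamma_0/\gamma$ and choose a time unit $\Lambda\in[1/(2\alpha),1/\alpha]$. In both examples, each input is a function $u_{l,c}(\theta)\in[-1,1]$ of a single parameter, with Lipschitz constant $1/\delta$. We set
\begin{equation}\label{eq:scale}
A_0=\mathsf{A}/\Lambda,\qquad B=\mathsf{B}/(\Lambda\delta),\qquad C=\mathsf{C},\qquad\Theta(\theta)=\delta U(\theta).
\end{equation}
Then \eqref{eq:rep} holds, and \eqref{eq:sys} is the system \eqref{eq:bil} in the time $t/\Lambda$. By Lemma \ref{lem:gain} with $\alpha'=\alpha\Lambda$, it has margins $(\alpha,\gamma)$ over all measurable trajectories and satisfies \eqref{eq:beta} with $\beta=2\beta_0\alpha\gamma m^2$. Both examples have $m\le(1+\gamma\nu\T)/(\alpha\T)$, which yields the value of $\beta$ in Theorem \ref{th:low}. From now on $c_0$ is a sufficiently large absolute constant.

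\subsection{Example 1: continuous variations}

Assume that $\gamma R\ge c_0$ and $\gamma\nu\ge c_0\alpha$. Take
\[
\Lambda=1/\alpha,\qquad k=N,\qquad m=\lfloor\gamma\nu/(64\gamma_0\alpha)\rfloor,
\]
so that $m\ge52$ and $R\ge28\delta$. Let $\varphi$ be the symmetric tent of height one on $[0,1/32]$. Let $\varpi$ be the odd function equal to $\max\{0,1-|s-1|\}$ for $s\ge0$, and set
\[
u_{l,c}(\theta)=\varpi(\theta_c/\delta-4l-2).
\]
The interval $[0,28\delta]$ is thereby divided into $14$ tents of width $2\delta$. Stage $l$ has a negative tent to the left of the point $(4l+2)\delta$ and a positive tent to its right.

A frame of type $(l,a)$ is generated from $\theta=0$ as follows. Each move takes place during the first $1/32$ of a slot, at the speed $64m\delta/\Lambda\le\nu$.
\begin{enumerate}
\item In the first $2l+1\le13$ slots, all the parameters cross one tent per slot together and reach $(4l+2)\delta$.
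\item In each slot $13\le s\le m-14$, parameter $c$ moves by $a_{c,s}\delta$ and comes back.
\item In the last $2l+1$ slots, the parameters return to $0$ together, again one tent per slot.
\end{enumerate}

This trajectory is continuous. Since jumps of size zero are allowed, it is the parameter of a path for every initial value of the clock. A polynomial Lyapunov function therefore satisfies
\[
V\big((\tau+\Lambda)\bmod\T,\,0,\,x(\Lambda)\big)\le V(\tau,0,x(0)),\qquad\tau\in[0,\T).
\]
Integrating in $\tau$ shows that $V_0(x)=\int_0^{\T}V(\tau,0,x)\,d\tau$ satisfies the assumptions of Lemma \ref{lem:deg}. The degree of $V$ thus exceeds $Nm/(648K^2)\ge N\gamma\nu/(c_0\alpha)$. This proves Theorem \ref{th:low}(a).

\subsection{Example 2: jumps}

Assume that $\gamma R\ge c_0$ and $c_0\alpha\T\le1$. Take
\[
m=\lfloor1/(32\alpha\T)\rfloor,\qquad\Lambda=32m\T,\qquad k_0=\lfloor\log_2(R/(14\delta))\rfloor,\qquad k=Nk_0,
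\]
so that $m\ge52$, $k_0\ge1$ and $\Lambda\in[1/(2\alpha),1/\alpha]$. Let $\varphi$ be the indicator function of $[0,1/32]$.

Assign $k_0$ of the indices $c$ to each parameter. Label the points $2\delta i\in[0,R]$, $1\le i\le7\cdot2^{k_0}$, by the pairs consisting of a stage and a vector in $\{\pm1\}^{k_0}$. When a parameter is at such a point, its $k_0$ inputs in that stage are the entries of that vector, and its other inputs vanish. At $0$ all its inputs vanish. Interpolate linearly between these points and extend by a constant after the last one. The resulting functions have Lipschitz constant $1/\delta$.

A slot now consists of $32$ dwell periods. To generate a frame of type $(l,a)$, let the parameters jump to the appropriate labelled points during the first period of each slot $13\le s\le m-14$, and keep them at $0$ at all other times. This is a piecewise constant path from $(\T,0)$ to $(\T,0)$. For any polynomial Lyapunov function, Lemma \ref{lem:deg} therefore applies to $V_0(x)=V(\T,0,x)$. The degree of $V$ exceeds $Nk_0m/(648K^2)\ge N\ln(1+4\gamma R)/(c_0\alpha\T)$. This proves Theorem \ref{th:low}(b).

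\section{Conclusion}

For box constraints that allow the rate zero, the dwell-time conditions of \cite{BK} characterize uniform exponential stability once the state is replaced by a Kronecker power. With Lipschitz parameter dependence, a sufficient degree is obtained by dividing an entropy bound for the parameter trajectories, taken at the resolution that the system tolerates, by the decay rate. In the regimes of Theorem \ref{th:low}, this is the exact worst-case order under constant dwell-time and in the absence of jumps. Open questions include the need for the additional term under minimum dwell-time, bounds on the degree in the clock and the parameters, and counterparts for performance analysis and control design.

\end{document}
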